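# On a short proof of recoverability for signals with single point spectrum degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokuchaev's recoverability theorem states that finitely many missing values of a square-summable signal can be recovered by convolutions, with arbitrarily small error, if certain weighted integrals of the modulus of its Z-transform over arcs shrinking to $-1$ tend to zero. This paper derives both the individual and the uniform form of the theorem from one application of Parseval's identity. The transfer function is one minus a multiple of the weight, and the resulting kernel ignores the missing values without any correction. The argument also covers uniformly degenerate classes that are unbounded in $\ell_2$, where the original kernels can fail.

**Key words:** missing values, spectrum degeneracy, Z-transform, recovering kernels.

## I. Introduction

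This paper gives a short proof of the main theorem of Dokuchaev [1, Theorem 1], with the same hypotheses and conclusions. The only earlier proof known to us is the one in [1].

That proof follows a scheme from [2]. It starts with a transfer function equal to $-w_n$ on a small arc around $-1$ and to $1$ elsewhere, where $w_n$ is the weight in the degeneracy condition. In general, the corresponding kernel uses the missing values. Its offending coefficients are therefore calculated and deleted, the deletion is shown to be a small perturbation, and the error is split into three terms.

We use the transfer function
$$1-\frac{n}{n-1}\,w_n ,$$
with $w_n$ extended by zero outside the arc. This has three consequences.

1. The kernel already vanishes at all forbidden lags. The auxiliary kernel, the deletion and the perturbation estimate are not needed.
2. The error has one term, and it is bounded by the integral that is assumed to tend to zero. Both parts of the theorem follow at once.
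3. The error bound contains no norm of the signal. The uniform statement in [1] allows unbounded classes, but the kernels used there can fail on them (Section VI). The present proof gives that statement in full.

We do not weaken the degeneracy condition, and the sensitivity to noise noted in [1] remains (Section V).

The weights $w_n$ and their orthogonality to cosines are due to [1]; we verify below everything we need about them. Transfer functions of the form "one minus a normalised weight" are familiar from Kolmogorov's interpolation theory for stationary sequences [3]. For band-limited signals, it is classical to find lost samples from linear relations supplied by the spectrum gap; see Marks [4] and Ferreira [5], and also [6] and [7, Section 4.1]. A related idea is used to compensate for erasures in [8]. For one missing value, our kernel is the classical one (Example 1). Our contribution is the observation that this form of filter, built from the weights of [1], proves the whole theorem directly.

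## II. Definitions and background

We use the standard spaces $\ell_2$ and $\ell_\infty$ of complex sequences on $\mathbb Z$. The symbol $\mathbb I_A$ stands for the indicator of a set $A$, and $\delta=\mathbb I_{\{0\}}$ is the unit impulse.

The Z-transform $X=\mathcal Zx$ of $x\in\ell_2$ is regarded as an element of $L_2(-\pi,\pi)$:
$$X(e^{i\omega})=\sum_{t\in\mathbb Z}x(t)e^{-i\omega t},\qquad x(t)=\frac1{2\pi}\int_{-\pi}^{\pi}X(e^{i\omega})e^{i\omega t}\,d\omega .$$
For $g,x\in\ell_2$ with transforms $G,X$, Parseval's identity expresses the convolution as
$$(g\circ x)(t)=\sum_{s\in\mathbb Z}g(t-s)x(s)=\frac1{2\pi}\int_{-\pi}^{\pi}G(e^{i\omega})X(e^{i\omega})e^{i\omega t}\,d\omega .\tag{1}$$

### The setting for the recovery problem

Fix a finite non-empty set $\mathcal T\subset\mathbb Z$ of times at which values are missing, and put
$$S=\{t-s:\ t,s\in\mathcal T\}.$$
The set $\mathcal H_{\mathcal T}$ of admissible kernels consists of those $h\in\ell_2$ for which
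$$(h\circ x)(t)=\sum_{s\notin\mathcal T}h(t-s)x(s)\qquad\text{for all } t\in\mathcal T,\ x\in\ell_2 .$$
Every $h\in\ell_2$ that vanishes on $S$ is admissible, since the omitted terms are then zero.

**Definition 1** ([1]). A class $\mathcal Y\subset\ell_2$ is called

(i) *recoverable* if there is one sequence of kernels $h_n\in\mathcal H_{\mathcal T}$ such that $\|x-h_n\circ x\|_{\ell_\infty}\to0$ for every $x\in\mathcal Y$;

(ii) *uniformly recoverable* if for each $\varepsilon>0$ some $h\in\mathcal H_{\mathcal T}$ satisfies $\|x-h\circ x\|_{\ell_\infty}\le\varepsilon$ for all $x\in\mathcal Y$.

## III. The main results

### A. Recoverability for degenerate processes

For integers $n\ge2$, put $D_n=(\pi-\pi/n,\pi)$ and $\widetilde D_n=D_n\cup(-D_n)$. Write $(\cdot,\cdot)$ for the inner product of the real space $L_2(D_n)$, and set $c_t(\omega)=\cos(t\omega)$.

Let $\Pi_n$ be the orthogonal projection in $L_2(D_n)$ onto the span of $\{c_t:\ t\in S\setminus\{0\}\}$. The weights of [1] are
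$$w_n=\Big(\pi-\frac\pi n\Big)\frac{\xi_n}{(\xi_n,1)},\qquad\text{where}\quad \xi_n=1-\Pi_n1 .\tag{2}$$
The function $\xi_n$ is a trigonometric polynomial with constant term $1$, so it cannot vanish identically on an interval. Hence $(\xi_n,1)=(\xi_n,\xi_n)>0$, and $w_n$ is well defined and bounded. We extend $w_n$ evenly to $\widetilde D_n$ and by zero to the rest of $(-\pi,\pi)$.

**Remark 1.** In [1], $\Pi_n1$ is expanded in a Gram–Schmidt basis that begins with the $c_t$ for which $n$ divides $t$, and these initial terms are left out. They are zero, because $(1,c_t)=-t^{-1}\sin(\pi t-\pi t/n)=0$ for such $t$. So (2) gives exactly the same weights.

For $x\in\ell_2$ and $X=\mathcal Zx$, let
$$\zeta_n(x)=\int_{\widetilde D_n}\big|w_n(\omega)X(e^{i\omega})\big|\,d\omega .$$

**Definition 2** ([1]). The class $\mathcal X_{\mathcal T}$ consists of all $x\in\ell_2$ with $\zeta_n(x)\to0$ as $n\to\infty$. A class $\mathcal U\subset\mathcal X_{\mathcal T}$ is *uniformly degenerate* if $\sup_{x\in\mathcal U}\zeta_n(x)\to0$.

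**Theorem 1** ([1, Theorem 1]).

(i) *The class $\mathcal X_{\mathcal T}$ is recoverable.*

(ii) *Every uniformly degenerate class $\mathcal U\subset\mathcal X_{\mathcal T}$ is uniformly recoverable.*

### B. The recovering kernels

We prove Theorem 1 in the following quantitative form.

**Theorem 2.** *For $n\ge2$, let $h_n=\mathcal Z^{-1}H_n$, where*
$$H_n(e^{i\omega})=1-\frac n{n-1}\,w_n(\omega).$$
*Then $h_n\in\mathcal H_{\mathcal T}$, and*
$$\|x-h_n\circ x\|_{\ell_\infty}\le\frac{\zeta_n(x)}{\pi}\qquad\text{for all }x\in\ell_2 .\tag{3}$$

In particular, recovery is exact when $X(e^{i\omega})$ vanishes on $\widetilde D_n$.

**Example 1.** For $\mathcal T=\{0\}$, we have $\xi_n=1$ and $H_n=1-n\mathbb I_{\widetilde D_n}$. With $\Omega=\pi-\pi/n$, this gives $h_n(0)=0$ and
$$h_n(t)=\frac{\sin(\Omega t)}{(\pi-\Omega)\,t},\qquad t\ne0 .$$
This is the known kernel for one lost sample of a band-limited signal; see [5] and [6, Corollary 2 and Remark 2].

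## IV. Proofs

*Proof of Theorems 1 and 2.* We have $h_n=\delta-g_n$, where $g_n=\frac n{n-1}\mathcal Z^{-1}w_n\in\ell_2$. Since $w_n$ is even, (2) gives
$$g_n(t)=\frac{n}{\pi(n-1)}\int_{D_n}w_n(\omega)\cos(t\omega)\,d\omega=\frac{(\xi_n,c_t)}{(\xi_n,1)} .$$
This equals $1$ for $t=0$. It equals $0$ for $t\in S\setminus\{0\}$, because $\xi_n$ is orthogonal to the range of $\Pi_n$. Thus $h_n$ vanishes on $S$, and $h_n\in\mathcal H_{\mathcal T}$.

Next, $x-h_n\circ x=g_n\circ x$. By (1), for every $t\in\mathbb Z$,
$$|(g_n\circ x)(t)|\le\frac{n}{2\pi(n-1)}\int_{\widetilde D_n}\big|w_n(\omega)X(e^{i\omega})\big|\,d\omega\le\frac{\zeta_n(x)}\pi .$$
This proves Theorem 2. By Definition 2, the right-hand side tends to zero for each $x\in\mathcal X_{\mathcal T}$, and it does so uniformly on $\mathcal U$. This proves Theorem 1. $\square$

The remaining sections record consequences and are not needed for the proof.

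## V. On robustness with respect to noise contamination

Suppose that $x=x_0+\eta$, where $x_0$ belongs to a uniformly degenerate class $\mathcal U$ and $\eta\in\ell_2$ is noise. Given $\varepsilon>0$, choose $n$ with $\zeta_n\le\pi\varepsilon$ on $\mathcal U$. Since $\zeta_n$ is a seminorm, (3) yields
$$\|x-h_n\circ x\|_{\ell_\infty}\le\varepsilon+\frac{\sup|w_n|}{\pi}\,\|\mathcal Z\eta\|_{L_1(\widetilde D_n)} .$$
For fixed $n$, the additional error in recovering $x$ is therefore controlled by the noise spectrum on $\widetilde D_n$ alone. The factor $\sup|w_n|$ is at least $n-1$, the mean of $w_n$ over $D_n$, so the bound is not uniform in $n$.

## VI. A comparison with the original kernels

The kernels used in [1] are
$$k_n=\mathbb I_{\mathbb Z\setminus S}\cdot\mathcal Z^{-1}\big(1-\mathbb I_{\widetilde D_n}-w_n\big).$$
Their convergence also follows from Theorem 2. Put $b_n=\mathcal Z^{-1}\mathbb I_{\widetilde D_n}$, so that $b_n(0)=1/n$ and $\|b_n\|_{\ell_2}=n^{-1/2}$. Since $h_n$ vanishes on $S$ and equals $-\frac n{n-1}\mathcal Z^{-1}w_n$ outside $S$,
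$$k_n=\Big(1-\frac1n\Big)h_n-\mathbb I_{\mathbb Z\setminus S}\,b_n .$$
It follows that
$$x-k_n\circ x=\Big(1-\frac1n\Big)(x-h_n\circ x)+r_n\circ x,\qquad r_n=b_n-\mathbb I_{S\setminus\{0\}}\,b_n .\tag{4}$$
As $\|r_n\|_{\ell_2}\le n^{-1/2}$, estimate (3) and the Cauchy–Schwarz inequality give
$$\|x-k_n\circ x\|_{\ell_\infty}\le\frac{\zeta_n(x)}\pi+\frac{\|x\|_{\ell_2}}{\sqrt n}.$$
Hence the kernels $k_n$ recover $\mathcal X_{\mathcal T}$, and they do so uniformly on each uniformly degenerate class that is bounded in $\ell_2$. This is [1, Theorem 2], with boundedness added in its uniform part. For these kernels, the added assumption cannot simply be dropped.

**Example 2.** Let $\mathcal T=\{0,1\}$, $y=\mathcal Z^{-1}\mathbb I_{(-\pi/2,\pi/2)}$ and $\mathcal U=\{ay:\ a>0\}$. For every $n\ge2$ we have $\zeta_n=0$ on $\mathcal U$. So $\mathcal U$ is uniformly degenerate, and $h_n$ recovers it exactly.

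On the other hand, $b_n\circ y=0$, $y(\pm1)=1/\pi$ and $b_n(\pm1)=-\pi^{-1}\sin(\pi/n)$. For $x=ay$, formula (4) gives
$$x(0)-(k_n\circ x)(0)=\frac{2a}{\pi^2}\sin\frac\pi n .$$
For each $n\ge2$, this error is unbounded on $\mathcal U$. Thus Theorem 1(ii) holds for this class, but it cannot be obtained from the kernels $k_n$.
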